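# A Dichotomy for Learning with Correction Queries over Finite Constraint Languages with Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tîrnăucă and Kobayashi characterized learning from computable corrections by triples of definite finite tell-tales, and asked what happens under polynomial bounds. We answer this question for the languages of equal-length words defined, with conjunction and existential quantification, from a fixed finite set of relations that includes all constants. There is a single obstruction, a pair of binary relations which we call twin crosses. If it is present, some language of words of length $n$ needs at least $2^{n-1}$ queries, and its triples have at least that size. If it is absent, a polynomial time learner finds a generating set of the target. The worst-case number of queries and size of triples are then both $\Theta(n^{k-1})$, where $k$ is the least dimension of a cube polymorphism.

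**Keywords:** correction query, definite finite tell-tale, lower bound, constraint language.

## 1 Introduction

Since E.M. Gold's work on identification in the limit [1], several learning models have been described by finite sets of strings which single out a language within its class. D. Angluin did this for positive data [2], and Y. Mukouchi for finite identification [3]. C. Tîrnăucă and S. Kobayashi [4,5] did it for the *correction queries* (CQs) of L. Becerra-Bonache, A.H. Dediu and C. Tîrnăucă [6], in which the learner submits a string and receives its least completion to a word of the target. Their certificates are triples of definite finite tell-tales. With them they placed learning from computable corrections strictly between learning with membership queries (MQs) and learning from positive data.

These results are qualitative. Among the questions closing [4] are what happens in polynomial time, and what is gained from positive examples or from a limited number of equivalence queries (EQs). Small triples do not in general make learning efficient. The languages $\Sigma^n\setminus\{w\}$ have triples of size two, yet each CQ excludes only one candidate for $w$.

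Efficient algorithms using corrections have been found for particular classes. C. Tîrnăucă and T. Knuutila treated pattern languages and $k$-reversible languages [7], and E. Kinber treated certain regular expressions, with another type of correction [8].

For EQs, a classification is known over a large family of classes. One fixes a finite set of relations on the alphabet and considers the languages definable from them by conjunction and existential quantification. Solution sets of linear systems, of 2-CNF formulas and of Horn formulas arise in this way. V. Dalmau began with quantified Boolean formulas [9]. P. Idziak, P. Marković, R. McKenzie, M. Valeriote and R. Willard [10] gave a polynomial time learner, using improper EQs, whenever the relations are preserved by a cube operation. H. Chen and M. Valeriote [11] proved hardness in the other cases, under cryptographic assumptions. To our knowledge, there was no such classification for CQs. A learner with CQs receives no counterexamples, so it must work out for itself where a missing word could be hidden.

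Here we give this classification, assuming that the relations include the constants (Section 3). One exponential lower bound accounts for every hard case. In all other cases we determine the number of queries up to a constant factor, and it has the same order as the size of triples. No complexity assumption is needed, and the boundary differs from the one for EQs. The background is collected in Section 2. Section 4 gives examples and comparisons with other models. In particular, in the hard cases a learner with polynomially many CQs needs $\Omega(n/\log n)$ EQs. Section 5 lists what remains open.

## 2 Preliminaries

Let $\Sigma$ be a finite ordered alphabet with at least two letters. We write $\lambda$ for the empty string, $Pref(L)$ for the set of prefixes of words of $L$, and $[n]$ for $\{1,\dots,n\}$. An $n$-ary relation on $\Sigma$ is identified with a language $R\subseteq\Sigma^n$, so products are written as concatenations. For $I\subseteq[n]$, the restrictions of a word $w$ and of $R$ to the positions in $I$ are $w_I$ and $R_I$. For $x\in\Sigma^{n-1}$ we put $R(x)=\{b\in\Sigma\mid xb\in R\}$.

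### 2.1 Query Learning

A learner asks questions about a target $L$ and must halt with a description of $L$. An MQ asks whether a string is in $L$. The answer to a CQ for $w$ is $C_L(w)$, the first $v$ with $wv\in L$ in the order by length and then lexicographically. If $w\notin Pref(L)$, the answer is a special symbol $\theta$. An EQ proposes an arbitrary language and receives either 'yes' or a string on which that language and $L$ differ.

A finite $T\subseteq L$ is a *tell-tale* of $L$ if no language $L'$ of the class satisfies $T\subseteq L'\subsetneq L$. A language $L$ is *consistent* with $\langle T,F,U\rangle$ if $T\subseteq L$, $F\cap L=\emptyset$ and $U\cap Pref(L)=\emptyset$. If the three sets are finite and $L$ is the only consistent member of the class, they form a *triple of definite finite tell-tales* of $L$, or simply a *triple* of $L$. Its size is $|T|+|F|+|U|$.

**Theorem 1 (Tîrnăucă and Kobayashi, [4]).** *Let $(L_i)_{i\ge1}$ be an indexable class for which $C_{L_i}(w)$ is computable from $i$ and $w$. It is learnable with CQs exactly when a triple of $L_i$ can be computed from $i$. The first component of a triple is a tell-tale.*

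### 2.2 Languages Defined by Constraints

A *template* $\Gamma$ is a finite constraint language with constants, that is, a finite set of relations on $\Sigma$ containing $\{a\}$ for each $a\in\Sigma$. A language $L\subseteq\Sigma^n$ is *definable* if it is the solution set of a formula built from $\Gamma$ and equality by conjunction and existential quantification. The class of definable languages, of all lengths $n\ge0$, is denoted by $\mathcal C_\Gamma$. It is closed under intersection and concatenation, and under permuting, deleting and fixing positions.

Let $q_\Gamma(n)$ be the least worst-case number of CQs that a learner for $\mathcal C_\Gamma$ asks on nonempty targets contained in $\Sigma^n$. Let $\tau_\Gamma(n)$ be the maximum, over these targets, of the size of a smallest triple. The template is fixed throughout, and all constants and polynomials may depend on it.

A *polymorphism* is an operation on $\Sigma$ which, applied position by position, preserves every relation of $\Gamma$. A subset of $\Sigma^n$ is definable if and only if all polymorphisms preserve it [12]. Hence the least definable language $Sg(W)$ containing $W\subseteq\Sigma^n$ consists of the values of polymorphisms on words of $W$. We say that $W$ *generates* it. Generating sets serve as hypotheses, and with this indexing corrections are computable.

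Because $\Gamma$ contains the constants, every polymorphism satisfies $f(a,\dots,a)=a$. Generating in one factor at a time, we get
$$Sg(XY)=Sg(X)\,Sg(Y).\tag{1}$$

Let $\mathbf A$ be the algebra on $\Sigma$ whose operations are the polymorphisms. The tables of the binary polymorphisms form a definable language $G$ of words of length $|\Sigma|^2$. It is generated by the tables $\mathbf x,\mathbf y$ of the two projections, and it is the free algebra on two generators in the variety generated by $\mathbf A$.

For $k\ge2$, an operation $f$ is a *$k$-cube operation* if there is a matrix of variables $x,y$ with $k$ rows, having an $x$ in each column, such that $f$ applied to each row is identically $y$. A Mal'tsev operation, defined by $f(x,x,y)=f(y,x,x)=y$, is a 2-cube operation. A majority operation is a 3-cube operation.

**Theorem 2 (Berman et al., [13]; Kearnes and Szendrei, [14]).** *If $\Gamma$ has a $k$-cube polymorphism, then it has a polymorphism $p$ of arity $k+3$ satisfying*
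$$p(x,x,y,\;z,y,\dots,y)=y,\qquad p(y,x,x,\;y,\dots,y,z,y,\dots,y)=y,$$
*where in the second identity $z$ may stand in any one of the last $k-1$ places.*

A *fork* of $R\subseteq\Sigma^n$ is a tuple $(i,a,b)$ such that $ua,ub\in Pref(R)$ for some $u\in\Sigma^{i-1}$. Given $k$, a *representation* of $R$ is a set $W\subseteq R$ which has the same forks as $R$ and satisfies $W_I=R_I$ whenever $|I|<k$.

**Theorem 3 (Berman et al., [13]; Idziak et al., [10]).** *Suppose that $\Gamma$ has a $k$-cube polymorphism and that $W$ is a representation of a definable $R$. Then $Sg(W)=R$. Given $W$ and a list of definable constraints of bounded arity, one can decide in polynomial time whether some word of $R$ satisfies all the constraints.*

These papers use the equivalent notion of a $k$-edge operation, and require only some of the forks to be present. In particular, a representation gives a polynomial time membership test.

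We write $Cg$ for the congruence generated by the given pairs.

**Theorem 4 (Day, [15]).** *In the free algebra of a variety on $a,b,c,d$, let $\alpha=Cg((a,c),(b,d))$ and $\beta=Cg((a,b),(c,d))$. The variety is congruence modular if and only if $(a,c)\in(\alpha\cap\beta)\vee Cg((b,d))$.*

**Theorem 5 (Barto, [16]).** *If the polymorphism algebra of a finite set of relations on a finite domain generates a congruence modular variety, then it has a $k$-cube operation for some $k$.*

## 3 Characterization of the Efficiently Learnable Classes $\mathcal C_\Gamma$

Let $B_0\subsetneq B_1$ be nonempty definable sets of letters, and let $X$ be a definable language. A nonempty $Y\subseteq X$ is an *arm* of $X$ with respect to $(B_0,B_1)$ if the *cross*
$$XB_0\cup YB_1$$
is definable. We say that $\Gamma$ has *twin crosses* if some definable $D\subseteq\Sigma$ has two disjoint arms with respect to the same pair $(B_0,B_1)$.

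This condition involves only relations of arity at most two. It is decidable, since their definability can be tested with the polymorphisms of arity at most $|\Sigma|^2$.

**Theorem 6.** *Let $\Gamma$ be a finite constraint language with constants.*

1. *If $\Gamma$ has no twin crosses, then it has a $k$-cube polymorphism for some $k\ge2$. For the least such $k$, both $q_\Gamma(n)$ and $\tau_\Gamma(n)$ are $\Theta(n^{k-1})$. A polynomial time learner attains the bound and outputs a representation of the target.*
2. *If $\Gamma$ has twin crosses, then for $n\ge2$ both $q_\Gamma(n)$ and $\tau_\Gamma(n)$ lie between $2^{n-1}$ and $|\Sigma|^n+1$. The lower bounds already hold among languages with formulas of length $O(n)$.*

We divide the proof into three propositions.

### 3.1 The Upper Bound

**Proposition 1 (Sufficient condition).** *If $\Gamma$ has no twin crosses, then it has a $k$-cube polymorphism for some $k$. For any such $k$, the class $\mathcal C_\Gamma$ is learnable in polynomial time with $O(n^{k-1})$ CQs, even if the teacher returns arbitrary completions. Moreover, $\tau_\Gamma(n)=O(n^{k-1})$.*

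The learner will know that certain missing words lie in an arm, without knowing which arm. The first lemma provides one word that tests all arms.

**Lemma 1.** *Suppose that $\Gamma$ has no twin crosses, and fix $(B_0,B_1)$. Every nonempty definable $X\subseteq\Sigma^m$ contains a word lying in all its arms. Such a word can be found with $m|\Sigma|$ tests of membership in $Pref(X)$.*

*Proof.* Let $D\subseteq\Sigma$ be nonempty and definable. It is an arm of itself. Any two of its arms meet, and intersecting their crosses shows that their intersection is an arm. So we can fix a letter $e(D)$ belonging to all arms of $D$.

Define $z=z_1\cdots z_m$ by
$$D_j=\{a\mid z_1\cdots z_{j-1}a\in Pref(X)\},\qquad z_j=e(D_j).$$
Let $Y$ be an arm of $X$, and assume inductively that $z_1\cdots z_{j-1}\in Pref(Y)$. Then $E_j=\{a\mid z_1\cdots z_{j-1}a\in Pref(Y)\}$ is nonempty. In $XB_0\cup YB_1$, fix the first $j-1$ letters to $z_1\cdots z_{j-1}$ and keep only positions $j$ and $m+1$. The result is $D_jB_0\cup E_jB_1$. Hence $E_j$ is an arm of $D_j$, and $z_j\in E_j$. By induction, $z\in Y$. □

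We call $z$ the *test word* of $X$ for $(B_0,B_1)$. The next proof adapts the "pentagon" construction for non-modular varieties, used in [11,17].

**Lemma 2.** *If $\Gamma$ has no twin crosses, then it has a cube polymorphism.*

*Proof.* Let $\gamma$ be the congruence of $G\times G$ generated by identifying $(\mathbf x,\mathbf y)$ with $(\mathbf y,\mathbf y)$. For $g\in\{\mathbf x,\mathbf y\}$ put
$$S_g=\{(u,v)\mid (u,v)\mathrel\gamma(g,v)\},\qquad Z_0=\{v\mid(\mathbf x,v)\mathrel\gamma(\mathbf y,v)\}.$$
These sets are preserved by all polymorphisms, and $\mathbf y\in Z_0$. For $v\in Z_0$, each $S_g$ contains $(\mathbf x,v)$ and $(\mathbf y,v)$, and hence all of $G\times\{v\}$. For $v\notin Z_0$, no pair $(u,v)$ belongs to both $S_{\mathbf x}$ and $S_{\mathbf y}$.

Suppose that $Z_0\ne G$, and take a minimal definable $Z_1$ with $Z_0\subsetneq Z_1\subseteq G$. For each $u\in G$, the set $\{v\in Z_1\mid(u,v)\in S_g\}$ is definable and contains $Z_0$, so it is $Z_0$ or $Z_1$. Therefore
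$$S_g\cap GZ_1=GZ_0\cup Y_gZ_1,$$
where $g\in Y_g$ and $Y_{\mathbf x}\cap Y_{\mathbf y}=\emptyset$.

Let $wa$, with $a\in\Sigma$, be a shortest string in $Pref(Z_1)\setminus Pref(Z_0)$, and put $B_j=\{b\mid wb\in Pref(Z_j)\}$. Then $\emptyset\ne B_0\subsetneq B_1$. In the second factor, fix the prefix $w$ and keep only the next letter. This shows that $GB_0\cup Y_gB_1$ is definable. Thus $G$ has two disjoint arms, contrary to Lemma 1.

Hence $Z_0=G$, and in particular $(\mathbf x,\mathbf x)\mathrel\gamma(\mathbf y,\mathbf x)$. Map the free algebra on $a,b,c,d$ to $G\times G$ by sending the generators to $(\mathbf x,\mathbf x)$, $(\mathbf x,\mathbf y)$, $(\mathbf y,\mathbf x)$, $(\mathbf y,\mathbf y)$. This homomorphism is onto by (1), and its kernel is $\alpha\cap\beta$. So the preimage of $\gamma$ is $(\alpha\cap\beta)\vee Cg((b,d))$, and it contains $(a,c)$. Theorems 4 and 5 now apply. □

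From now on, let $\Gamma$ have a $k$-cube polymorphism. For a definable $R\subseteq\Sigma^i$, let $\sim_R$ be the least equivalence relation on $\Sigma$ such that each $R(x)$ lies within one class. Put
$$\widetilde R=\{xb\mid xa\in R\text{ for some }a\sim_R b\}.$$
This language is definable. Indeed, on $R_{\{i\}}$ the relation $\sim_R$ is a finite relational power of $\exists x\,(xa\in R\wedge xb\in R)$. The following lemma is a form of the Kearnes–Szendrei theorem on critical relations [14], and we prove it by their method.

**Lemma 3.** *If $t\in\widetilde R$ and $t_I\in R_I$ for all $I$ with $|I|<k$, then $t\in R$.*

*Proof.* Otherwise take a minimal $I$ with $t_I\notin R_I$. Then $|I|\ge k$, and $i\in I$ because $t\in\widetilde R$. Write $t_I=xb$, and let $M\supseteq R_I$ be a maximal definable language omitting $xb$. By the minimality of $I$, for each $j\in I$ some $t^j\in M$ differs from $xb$ only at position $j$.

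The set $M(x)$ omits $b$ but contains a letter $\sim_R$-equivalent to $b$. Following a chain between these two letters, we find $c\in M(x)$, $c'\notin M(x)$ and a word $x'$ with $x'c,x'c'\in R_I\subseteq M$. By the maximality of $M$,
$$xb=f(xc',m_1,\dots,m_r)$$
for a polymorphism $f$ and some $m_1,\dots,m_r\in M$. Replace the first argument by $xc$, $x'c$ and $x'c'$ in turn. We obtain words of $M$ of the forms $xe$, $x''e$ and $x''b$.

Choose distinct $j_2,\dots,j_k\in I\setminus\{i\}$. Then
$$p(xe,\;x''e,\;x''b,\;t^i,t^{j_2},\dots,t^{j_k})=xb,$$
by the first identity of Theorem 2 at position $i$ and the second at all other positions. So $xb\in M$, a contradiction. □

The learner proceeds from left to right, and the next lemma prepares one step. Let $R\subseteq\Sigma^i$ be nonempty and definable, and put $Q=R_{[i-1]}$. Call a set $S$ of equal-length words *saturated* if $S_I$ is definable whenever $|I|<k$.

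Suppose that $S\subseteq R$ is saturated and that $S_{[i-1]}$ is a representation of $Q$. Define
$$H=\{t\in\widetilde R\mid t_I\in S_I\text{ whenever }|I|<k\}.$$
For $J\subseteq[i-1]$ with $|J|\le k-2$, a word $s\in\Sigma^{|J|}$ and a nonempty definable $B_0\subseteq\Sigma$, define
$$X(J,s,B_0)=\{x\in Q\mid x_J=s,\ B_0\subseteq H(x)\}.$$
All these languages are definable.

**Lemma 4.** *We have $\emptyset\ne H(x)\subseteq R(x)$ for every $x\in Q$. If $\Gamma$ has no twin crosses, a polynomial time procedure* TEST$(S,\sim_R,J,s,B_0,B_1)$ *finds the test word of $X(J,s,B_0)$ for $(B_0,B_1)$, or reports that this language is empty.*

*Proof.* Since $H$ is definable and contains $S$, it contains $Sg(S)$. The latter projects onto $Sg(S_{[i-1]})=Q$. Also $H\subseteq R$ by Lemma 3. This proves the first assertion.

We claim that $S'=\{xb\mid xa\in S,\ a\sim_R b\}$ is a representation of $\widetilde R$. Projections and forks not involving position $i$ are those of $Q$, so they occur in $S'$. Now let $xb\in\widetilde R$. There is a letter $a$ with $xa\in Sg(S)\subseteq R$, and necessarily $a\sim_R b$. If $i\in I$ and $|I|<k$, saturation gives a word $x'a\in S$ agreeing with $xa$ on $I$. Then $x'b\in S'$ agrees with $xb$ on $I$. If also $xb'\in\widetilde R$, then $x'b'\in S'$, so the fork $(i,b,b')$ occurs in $S'$ as well. The claim follows.

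If $B_0$ is not contained in one class of $\sim_R$, then $X(J,s,B_0)$ is empty. Otherwise fix $b_0\in B_0$. The language $X(J,s,B_0)\,b_0$ consists of the words $xb\in\widetilde R$ such that

- $b=b_0$ and $x_J=s$, and
- $(xb')_I\in S_I$ for every $b'\in B_0$ and every $I$ with $|I|<k$.

These are polynomially many definable constraints of arity less than $k$. A prescribed prefix only adds unary constraints. So Theorem 3, applied to $S'$, performs each test required by Lemma 1 in polynomial time. □

*Proof (of Proposition 1).* Lemma 2 gives the cube polymorphism. We show that Algorithm 1 learns the target $L$.

**Algorithm 1.** Learning a definable language with corrections

```
 1: ask a CQ for λ; if the answer is θ, output ∅ and halt
 2: W := {the answer}, n := its length
 3: for i := 1 to n do
 4:    for every equivalence relation ≈ on Σ do
 5:       repeat |Σ| times
 6:          S := the set of prefixes of length i of words of W
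 7:          for all J ⊆ [i-1] with |J| ≤ k-2, all s of length |J|,
                 and all nonempty definable B0 ⊊ B1 ⊆ Σ do
 8:             if TEST(S, ≈, J, s, B0, B1) returns z of length i-1 then
 9:                for all b in B1 do
10:                   ask a CQ for zb; if the answer is v ≠ θ, add zbv to W
11:          saturate W
12: output W
```

The learner does not know the correct equivalence relation, so it tries all of them. It stops TEST at the time bound of Lemma 4. A wrong relation can therefore only cause superfluous queries.

In line 11, as long as some $W_I$ with $|I|<k$ is not preserved by a polymorphism, the learner applies that polymorphism to corresponding words of $W$ and adds the result. Polymorphisms of arity at most $|\Sigma|^{k-1}$ suffice. Each addition creates a new pair $(I,w_I)$, so there are $O(n^{k-1})$ additions in total.

Thus $W\subseteq L$ at all times. The learner asks $O(n^{k-2})$ queries for each $i$, and it runs in polynomial time.

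We prove by induction that, after step $i$, the set $W_{[i]}$ is a representation of $R=L_{[i]}$. This is trivial for $i=0$, and it stays true when $W$ grows. For $i\ge1$, put $Q=L_{[i-1]}$ and consider the $|\Sigma|$ rounds in which $\approx$ equals $\sim_R$. Lemma 4 applies in each of them, and $H$ can only grow from one round to the next.

*Claim.* Let $x\in Q$. Let $B_0\subsetneq B_1$ be nonempty and definable, with no definable set strictly between them. Suppose that $B_0\subseteq H(x)$ and $B_1\subseteq R(x)$. Then for each $J$ of line 7, the round finds a word $z$ with $z_J=x_J$, and ends with $zB_1\subseteq W_{[i]}$.

To see this, put $X=X(J,x_J,B_0)$, so that $x\in X$. For each $x'\in X$, the definable set $R(x')\cap B_1$ contains $B_0$, so it equals $B_0$ or $B_1$. Hence
$$R\cap XB_1=XB_0\cup YB_1,\qquad\text{where } Y=\{x'\in X\mid B_1\subseteq R(x')\}.$$
As $x\in Y$, the set $Y$ is an arm of $X$ and contains the test word $z$. So every query $zb$ with $b\in B_1$ receives a completion. This proves the claim.

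Suppose that $H(x)\ne R(x)$. Apply the claim with $B_0=H(x)$ and a minimal definable $B_1$ such that $B_0\subsetneq B_1\subseteq R(x)$. After the round, for each $b\in B_1$, every projection of $xb$ on fewer than $k$ positions occurs in $W$. This follows from the claim for projections involving $i$, and from the induction hypothesis for the others. So in the next round $H(x)$ contains $B_1$.

This growth takes place for all $x\in Q$ at once. Since each $H(x)$ is initially nonempty, we have $H=R$ at the start of round $|\Sigma|$. In particular, $S_I=R_I$ whenever $|I|<k$.

It remains to check the forks. Those at earlier positions are present by induction, and those of the form $(i,a,a)$ are present because $S_{\{i\}}=R_{\{i\}}$. Let $a\ne b$ belong to some $R(x)$. In the last round, apply the claim with $J=\emptyset$, $B_1=R(x)$ and a maximal nonempty definable $B_0\subsetneq B_1$. Such a $B_0$ exists because singletons are definable. The claim supplies the fork $(i,a,b)$, and the induction is complete.

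The output is therefore a representation of $L$. We never used that the completions were the least ones.

Finally, take a run on $L$. Let $T$ consist of the words $wv$ for which the query $w$ received the completion $v$, and let $U$ consist of the queries answered by $\theta$. If a definable $L'$ is consistent with $\langle T,\emptyset,U\rangle$, the same run is a valid run on $L'$ with arbitrary completions. Hence $L'=Sg(W)=L$, and we have a triple of size $O(n^{k-1})$. □

### 3.2 The Lower Bounds

Both lower bounds use the following version of a standard adversary argument [18].

**Lemma 5.** *Let $L,L_1,\dots,L_N\subseteq\Sigma^n$ be definable, with $\emptyset\ne L\subsetneq L_j$ for all $j$. Suppose that for every string $w$:*

*(a) $w\in Pref(L_j)\setminus Pref(L)$ for at most one $j$, and*

*(b) $C_{L_j}(w)\ne C_L(w)$ for at most one $j$.*

*Then every triple of $L$ has $|F|+|U|\ge N$. Every learner asks at least $N$ CQs on $L$, even if it may also read positive examples.*

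*Proof.* Since $T\subseteq L_j$, the triple can exclude $L_j$ only if $F\cup U$ meets $Pref(L_j)\setminus Pref(L)$. By (a), this takes $N$ strings.

Suppose that a learner halts on $L$ after fewer than $N$ queries. By (b), some $L_j$ gives the same answers, and $L_j$ contains all the examples read. The learner therefore fails on $L$ or on $L_j$. □

**Proposition 2 (Necessary condition).** *If $\Gamma$ has twin crosses, then $q_\Gamma(n)\ge2^{n-1}$ and $\tau_\Gamma(n)\ge2^{n-1}$ for all $n\ge2$.*

*Proof.* Let $Y_0,Y_1$ be disjoint arms of $D$ with respect to $(B_0,B_1)$, and put $\ell=n-1$. For $\varepsilon\in\{0,1\}^\ell$ define
$$Y_\varepsilon=Y_{\varepsilon_1}\cdots Y_{\varepsilon_\ell},\qquad K=D^\ell B_0,\qquad K_\varepsilon=K\cup Y_\varepsilon B_1.$$
The language $K_\varepsilon$ is defined by $\ell$ constraints, the $j$th of which imposes $DB_0\cup Y_{\varepsilon_j}B_1$ on positions $j$ and $n$. So all these languages have formulas of length $O(n)$.

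The sets $Pref(K_\varepsilon)\setminus Pref(K)=Y_\varepsilon(B_1\setminus B_0)$ are nonempty and pairwise disjoint. This gives (a), and also (b) for $|w|\ge n$.

Let $|w|\le\ell$. If $w\notin D^*$, all answers are $\theta$. Otherwise, let $x\in D^\ell$ be $w$ padded with the least letter of $D$. In $K$ and in each $K_\varepsilon$, the least word extending $w$ begins with $x$. The answers for $K$ and $K_\varepsilon$ can thus differ only if $x\in Y_\varepsilon$. This proves (b), and Lemma 5 applies. □

For the polynomial lower bound we need crosses of higher arity. Their connection with cube operations is due to Kearnes and Szendrei [19] and to Opršal [17]. We include a proof of the finite form that we use.

**Lemma 6.** *Let $d\ge2$, and suppose that $\Gamma$ has no $d$-cube polymorphism. Then there are definable $V_1,\dots,V_d\subseteq G$ and nonempty $V_j^+\subsetneq V_j$ such that*
$$\{u_1\cdots u_d\in V_1\cdots V_d\mid u_j\in V_j^+\text{ for some }j\}$$
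*is definable.*

*Proof.* The language $R=Sg(\{\mathbf x,\mathbf y\}^d\setminus\{\mathbf y^d\})$ omits $\mathbf y^d$, since a polymorphism producing $\mathbf y^d$ would be a $d$-cube operation. By (1), $R$ contains every tuple of $G^d$ with a component $\mathbf x$.

Choose definable sets $V_j$ with $\mathbf x\in V_j\subseteq G$ and $V_1\cdots V_d\not\subseteq R$, minimizing $\sum_j|V_j|$. Let $V_j^+$ consist of the elements of $V_j$ that never occur as the $j$th component in $V_1\cdots V_d\setminus R$. Then $\mathbf x\in V_j^+\ne V_j$. By minimality, $Sg(\{\mathbf x,v\})=V_j$ for every $v\in V_j\setminus V_j^+$.

Take $u\in V_1\cdots V_d\setminus R$, and replace its $j$th component by such a $v$. The result is still outside $R$. Otherwise it would generate $u$ together with the tuple of $R$ obtained by putting $\mathbf x$ in that component. Replacing the components one at a time gives
$$V_1\cdots V_d\setminus R=(V_1\setminus V_1^+)\cdots(V_d\setminus V_d^+).$$
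So $R\cap V_1\cdots V_d$ is the required language. □

**Proposition 3 (Optimal exponent).** *Suppose that $d=1$, or that $d\ge2$ and $\Gamma$ has no $d$-cube polymorphism. Then $q_\Gamma(n)$ and $\tau_\Gamma(n)$ are $\Omega(n^d)$.*

*Proof.* For $d\ge2$, take the sets of Lemma 6. For $d=1$, take $V_1=\Sigma$, and let $V_1^+$ contain only the least letter.

We divide words into *cells*. A cell of sort $j$ holds a value in $V_j$, and it is *safe* if this value is in $V_j^+$. A *clause* names one cell of each sort and requires at least one of them to be safe. Every set of clauses gives a definable language.

Take $m$ *main* cells of each sort. Place those of sorts $1,\dots,d-1$ first, followed by the cells $v_1,\dots,v_m$ of sort $d$. Impose all $m^d$ clauses on main cells. A least completion might now test many clauses at once, and we prevent this in one of two ways.

1. If the lexicographically least value of some sort is safe, we number the sorts so that this is sort $d$. This case includes $d=1$.
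2. Otherwise, after each $v_s$ with $s<m$, we insert a group $g_s$ of new cells, one of each sort $1,\dots,d-1$. We add the clauses $(g_s,v_t)$ for all $s<t$.

The words have length $O(m)$. Padding them with a fixed letter, we can reach any large length $n$ with $m=\Omega(n)$. Let $L$ be the resulting language. For a main clause $\kappa$, let $L_\kappa$ be the language obtained by dropping $\kappa$. Making exactly the cells of $\kappa$ unsafe shows that $L\subsetneq L_\kappa$. We verify the conditions of Lemma 5.

(a) Let $w\in Pref(L_\kappa)\setminus Pref(L)$. Extend $w$ to a word $u$, chosen independently of $\kappa$, in which every cell that $w$ allows to be safe is safe. Then $u\in L_\kappa\setminus L$. So $\kappa$ is the only clause violated by $u$, and it is determined by $w$.

(b) Suppose that $C_{L_\kappa}(w)\ne C_L(w)$. Since $L\subseteq L_\kappa$, the word $u=w\,C_{L_\kappa}(w)$ exists and belongs to $L_\kappa\setminus L$. Its unsafe main cells are exactly those of $\kappa$, since any further one would violate a second main clause.

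Each cell of sort less than $d$ holds in $u$ the least value compatible with $w$. If it did not, we could give it that value and make all later cells safe. As every clause ends in its cell of sort $d$, this would be a smaller extension of $w$ in $L_\kappa$. Hence $w$ determines the first $d-1$ cells of $\kappa$.

Let $v_t$ be the last cell of $\kappa$. If an unsafe cell of sort $d$ lies entirely within $w$, it must be $v_t$. Otherwise, let $v_s$ be the first cell of sort $d$ not entirely within $w$, so that $s\le t$. Suppose that $s<t$.

- In case 1, giving $v_t$ its least value makes it safe and yields a smaller extension of $w$ in $L_\kappa$.
- In case 2, the group $g_s$ lies entirely beyond $w$. Its cells hold their least values, which are unsafe, so $u$ violates $(g_s,v_t)$.

Both are impossible, and so $t=s$. Thus $w$ determines $\kappa$, and Lemma 5 applies with $N=m^d$. □

*Proof (of Theorem 6).* Part 1 follows from Proposition 1 and from Proposition 3 with $d=k-1$. The lower bounds of part 2 come from Proposition 2. For the upper bounds, a learner can ask $\lambda$ and then all words of length $n$, and $\langle L,\Sigma^n\setminus L,\emptyset\rangle$ is a triple of each nonempty $L\subseteq\Sigma^n$. □

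## 4 Comparison with Other Learning Models

### 4.1 Membership Queries and Positive Data

Every class $\mathcal C_\Gamma$ contains all singletons, so it needs at least $|\Sigma|^n-1$ MQs in the worst case [18]. Corrections therefore give an exponential saving exactly when there are no twin crosses. The following are instances of this.

**Corollary 1.** *Let $\Gamma$ be a template.*

1. *If $\Gamma$ has a Mal'tsev polymorphism, then $q_\Gamma(n)=\Theta(n)$. This covers relations that are cosets in powers of a finite group.*
2. *If $\Sigma$ is a lattice and the relations of $\Gamma$ are sublattices of its powers, then $q_\Gamma(n)=O(n^2)$.*
3. *If $\Sigma=\{0,1\}$, then $q_\Gamma(n)$ is exponential if and only if $x\to y$ is definable and at least one of $x\vee y$ and $\neg x\vee\neg y$ is definable.*
4. *If $\Gamma$ consists of the Boolean constants and $x_1\vee\dots\vee x_r$, where $r\ge2$, then $q_\Gamma(n)=\Theta(n^r)$.*

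*The same statements hold for $\tau_\Gamma(n)$.*

*Proof.* Let $Y$ be an arm of $D$, and take $y\in Y$, $x\in D$, $c\in B_0$ and $b\in B_1\setminus B_0$.

(1) A Mal'tsev operation maps $xc,yc,yb$ to $xb$. Hence $Y=D$, so there are no twin crosses, and $k=2$.

(2) If $b\vee c\in B_0$, then $b\wedge(b\vee c)=b\notin B_0$. So, up to duality, there is a $c'\in B_0$ with $b\vee c'\notin B_0$. Joining $yb$ with $xc'$ gives $y\vee x\in Y$. The join of members of two arms therefore lies in both. A lattice has a majority operation, so $k\le3$.

(3) Twin crosses require $D=B_1=\{0,1\}$, with arms $\{0\}$ and $\{1\}$. The two choices of $B_0$ give the two stated pairs of relations.

(4) The polymorphism $x\vee(y\wedge\neg z)$ is not monotone, so implication is not definable. The operation of arity $r+1$ which returns 1 when at least two arguments are 1 is an $(r+1)$-cube polymorphism. A cube polymorphism with at most $r$ rows would, after repeating rows and setting $x=1$, $y=0$, produce $0^r$ from solutions of the clause. So $k=r+1$. □

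In particular, every positive integer occurs as an exponent in Theorem 6.

By Theorem 1, small triples give small tell-tales. The converse fails by an exponential factor. The template of all 2-clauses and constants has a majority polymorphism. Each of its languages thus has a representation of size $O(n^2)$, which is a tell-tale by Theorem 3. The class is also learnable in polynomial time with improper EQs [10]. Nevertheless it has twin crosses, so $\tau_\Gamma(n)\ge2^{n-1}$. By Lemma 5, no number of positive examples reduces the number of CQs below this bound.

### 4.2 A Limited Number of Equivalence Queries

Without twin crosses no EQ is needed. With them, a few EQs do not suffice.

**Theorem 7.** *Let $\Gamma$ be a template with twin crosses, and let $m,\ell\ge1$. For every learner of $\mathcal C_\Gamma$ using CQs and EQs, there is a target on which it can be forced to ask at least $m$ EQs or at least $2^\ell$ queries in total. This target has word length $m(\ell+1)$ and a formula of length $O(m\ell)$. Consequently, a learner asking polynomially many queries needs $\Omega(n/\log n)$ EQs on targets of word length at most $n$.*

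*Proof.* We use concatenations of $m$ blocks, each equal to $K$ or to some $K_\varepsilon$ from Proposition 2. The adversary keeps each block either *closed*, with a fixed value $K_\varepsilon$, or *open*, with a set of available indices $\varepsilon$. Initially all blocks are open and all indices are available.

A *candidate* has the fixed value in each closed block, and either $K$ or an available $K_\varepsilon$ in each open block. Let $L^*$ be the candidate with $K$ in all open blocks. It is contained in every candidate. The adversary keeps all candidates consistent with its answers, as follows.

A CQ for a string longer than $m(\ell+1)$ is answered by $\theta$. Any other string $w$ is cut at the block boundaries into $w_1,\dots,w_m$, some of which may be empty. Its correction is determined by the corrections of these pieces in their blocks. In each open block $j$, the adversary removes the index $\varepsilon$, if there is one, with $C_{K_\varepsilon}(w_j)\ne C_K(w_j)$. All remaining candidates give the answer $C_{L^*}(w)$.

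For an EQ proposing a language $E$ there are three cases.

1. If $L^*\not\subseteq E$, the adversary returns a word of $L^*\setminus E$.
2. If $L^*\subsetneq E$, it returns some $w\in E\setminus L^*$ and removes indices as for a CQ for $w$. No remaining candidate contains $w$.
3. If $E=L^*$, it closes an open block with an available index, and returns a word of the enlarged $L^*$ outside $E$.

Each query removes at most one index per block, and each EQ closes at most one block. After fewer than $2^\ell$ queries, of which fewer than $m$ are EQs, some open block still has an available index. At least two candidates remain, so the learner cannot halt.

For the last assertion, suppose that the learner asks at most $n^a$ queries on targets of word length at most $n$. Take $\ell=\lceil a\log_2n\rceil+1$ and $m=\lfloor n/(\ell+1)\rfloor$. □

## 5 Concluding Remarks

Over finite constraint languages with constants, the characterization of [4] has a polynomial counterpart. Polynomial triples, polynomially many corrections and polynomial time learning are equivalent, and each amounts to the absence of twin crosses. In that case, the size of triples gives the number of queries up to a constant factor.

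Some questions remain. We used the constants throughout to fix prefixes, and we do not know the right obstruction without them. In the exponential case our bounds leave the base undetermined. Our learner outputs a representation, and producing a formula of polynomial length instead is related to the problem of short definitions studied by Bulín and Kompatscher [20]. Finally, for templates with both a cube polymorphism and twin crosses, one may ask for the exact number of EQs that must accompany polynomially many corrections.

## References

1. Gold, E.M.: Language identification in the limit. Information and Control **10** (1967) 447–474
2. Angluin, D.: Inductive inference of formal languages from positive data. Information and Control **45** (1980) 117–135
3. Mukouchi, Y.: Characterization of finite identification. In: Proc. AII '92. LNCS 642, Springer (1992) 260–267
4. Tîrnăucă, C., Kobayashi, S.: A characterization of the language classes learnable with correction queries. In: Proc. TAMC 2007. LNCS 4484, Springer (2007) 398–407
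5. Tîrnăucă, C., Kobayashi, S.: Necessary and sufficient conditions for learning with correction queries. Theoretical Computer Science **410** (2009) 5145–5157
6. Becerra-Bonache, L., Dediu, A.H., Tîrnăucă, C.: Learning DFA from correction and equivalence queries. In: Proc. ICGI 2006. LNAI 4201, Springer (2006) 281–292
7. Tîrnăucă, C., Knuutila, T.: Polynomial time algorithms for learning k-reversible languages and pattern languages with correction queries. In: Proc. ALT 2007. LNAI 4754, Springer (2007)
8. Kinber, E.: On learning regular expressions and patterns via membership and correction queries. In: Proc. ICGI 2008. LNAI 5278, Springer (2008)
9. Dalmau, V.: A dichotomy theorem for learning quantified Boolean formulas. Machine Learning **35** (1999) 207–224
10. Idziak, P., Marković, P., McKenzie, R., Valeriote, M., Willard, R.: Tractability and learnability arising from algebras with few subpowers. SIAM Journal on Computing **39** (2010) 3023–3037
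11. Chen, H., Valeriote, M.: Learnability of solutions to conjunctive queries. Journal of Machine Learning Research **20** (2019) 1–28
12. Geiger, D.: Closed systems of functions and predicates. Pacific Journal of Mathematics **27** (1968) 95–100
13. Berman, J., Idziak, P., Marković, P., McKenzie, R., Valeriote, M., Willard, R.: Varieties with few subalgebras of powers. Transactions of the AMS **362** (2010) 1445–1473
14. Kearnes, K.A., Szendrei, Á.: Clones of algebras with parallelogram terms. International Journal of Algebra and Computation **22** (2012)
15. Day, A.: A characterization of modularity for congruence lattices of algebras. Canadian Mathematical Bulletin **12** (1969) 167–173
16. Barto, L.: Finitely related algebras in congruence modular varieties have few subpowers. Journal of the European Mathematical Society **20** (2018) 1439–1471
17. Opršal, J.: Taylor's modularity conjecture and related problems for idempotent varieties. Order **35** (2018) 433–460
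18. Angluin, D.: Queries and concept learning. Machine Learning **2** (1988) 319–342
19. Kearnes, K.A., Szendrei, Á.: Cube term blockers without finiteness. Algebra Universalis **78** (2017) 437–459
20. Bulín, J., Kompatscher, M.: Polynomial definability in constraint languages with few subpowers. arXiv:2305.01984
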